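# Approximate Couplings Beat Exact Ones: A Threshold at $1+\sqrt2$ in Multilevel Bayesian Estimation for Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns multilevel Monte Carlo for the posterior of a diffusion observed in Gaussian noise. Jasra, Kamatani, Law and Zhou replace a coupling of two discretized posteriors, which they cannot sample, by an approximate coupling with importance weights. We ask whether the best exact coupling, were it available, would do as well. The answer depends on a signal-to-noise ratio $\lambda$: it is yes if $\lambda<1+\sqrt2$, and in general no if $\lambda>1+\sqrt2$. Put $p^*=(\lambda^2+1)^2/(\lambda^2-1)^2$ for $\lambda>1$. We prove that the posteriors inherit the strong rate of the Euler scheme in the $p$-Wasserstein distance for all $p<p^*$, and that this can fail for all $p>p^*$. Above the threshold, a mean square error $\epsilon^2$ costs $\epsilon^{-(4-p^*)+o(1)}$ in the worst case with the best exact couplings. The approximate coupling needs only $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$, whatever $\lambda$. The proof rests on a dimension-free Poincaré inequality for posteriors, with a sharp loss of integrability.

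## 1 Introduction

A diffusion observed with noise at discrete times is a basic example of a hidden Markov model. Bayesian inference for it requires expectations under the posterior $\pi$ of $U=(\theta,X_{0:n})$, a static parameter together with the hidden states. One usually has to discretize the diffusion with a step $h$, which gives a posterior $\pi_h$.

Multilevel Monte Carlo (MLMC) [11] takes $h_l=2^{-l}$ and starts from

$$\pi_{h_L}(\varphi)=\pi_{h_0}(\varphi)+\sum_{l=1}^L\{\pi_{h_l}(\varphi)-\pi_{h_{l-1}}(\varphi)\}.\tag{1}$$

Ideally, each difference is estimated by independent draws from a coupling of the two posteriors. Without observations, a scheme of strong order $\beta/2$ gives differences of variance $\mathcal O(h^\beta)$. With observations, Jasra, Kamatani, Law and Zhou [15] regard such a coupling as out of reach. They run particle MCMC [3] on a law whose marginals are wrong, and correct it with importance weights. They recover the variance $\mathcal O(h^\beta)$ when the observation density is bounded away from zero. Related weighted estimators are developed in [9].

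This suggests that the weights are a concession, and that an exact coupling would be at least as good if one could sample it. We ask whether that is true for Gaussian observation noise, which is used in the first experiment of [15] but is excluded from its theory. We allow the ideal method any coupling at all, at the price of one Euler path per draw.

Let $\lambda$ be the large-scale Lipschitz constant of the map from the driving Gaussian variables to the noiseless observations, divided by the standard deviation of the noise. Only an upper bound on it is used, so we take $\lambda\ge1$. Define

$$\kappa=\frac14\Big(\lambda+\frac1\lambda\Big)^2,\qquad p^*=\frac{\kappa}{\kappa-1}=\Big(\frac{\lambda^2+1}{\lambda^2-1}\Big)^2\in(1,\infty].\tag{2}$$

Then $p^*>2$ exactly when $\lambda<1+\sqrt2$. We obtain the following worst-case rates, where the cost is for $\beta=1$ and a mean square error (MSE) of $\epsilon^2$.

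| Method | Variance | Cost |
|---|---|---|
| Approximate coupling, any $\lambda$ | $\mathcal O(h^\beta)$ | $\mathcal O(\epsilon^{-2}\log^2\epsilon)$ |
| Best exact coupling, $\lambda<1+\sqrt2$ | $\mathcal O(h^\beta)$ | $\mathcal O(\epsilon^{-2}\log^2\epsilon)$ |
| Best exact coupling, $\lambda>1+\sqrt2$ | $h^{\beta p^*/2+o(1)}$ | $\epsilon^{-(4-p^*)+o(1)}$ |

For each $\lambda$, the exponents in the last row are attained by one fixed model, along a sequence of levels and tolerances.

A loss of rate is known for particular couplings. It appears in the analysis of multilevel particle filters [14], and a lower bound for maximally coupled resampling is proved in [6]. The remedies in [4, 6, 13] seek a better coupling through transport. Our lower bound applies to all couplings of the two posteriors at once.

The upper bound is a statement about the stability of posteriors, and it applies to any inverse problem with a Gaussian prior, Gaussian noise and a Lipschitz forward map. Local Lipschitz stability is known in the Hellinger distance [24] and in the Wasserstein distance $W_1$ [23]. For $W_p$ with $p>1$, continuity is proved in [17], and the Lipschitz bounds for $W_2$ in [10] use Poincaré constants of the posteriors. The perturbation theory of such constants is treated in [1, 8], but in our setting they can be infinite. Proposition A.1 needs no such constant and determines the range of $p$, apart from its endpoint. To our knowledge, the exponents in (2) and the threshold are new.

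The tools have precedents. Poincaré inequalities are derived from density bounds along optimal transport paths in [18], measure–capacity inequalities are used for weak Poincaré inequalities in [5], and our duality argument follows [16]. That regions of low density spoil $W_p$ rates on the line is familiar from [7].

Section 2 sets out the model. Section 3 describes the two methods and gives the main results. Section 4 constructs the example behind the lower bounds. The remaining proofs are in the appendices.

## 2 Model

The hidden process solves

$$dX_t=a_\theta(X_t)\,dt+b_\theta(X_t)\,dW_t,\qquad X_t\in\mathbb R^d,\quad\theta\in\Theta\subseteq\mathbb R^{d_\theta}.$$

Given $\theta$ and $X$, the observations are independent, with $Y_k\sim\mathcal N(S(\theta,X_k),\tau^2I)$ for $k=1,\dots,n$. The data $y_{1:n}$ and $\tau>0$ are fixed. The following is assumed throughout.

**Assumption 2.1.**

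1. For all $x,x',\theta,\theta'$,
$$|a_\theta(x)-a_{\theta'}(x')|+|b_\theta(x)-b_{\theta'}(x')|\le C\{|x-x'|+(1+|x|)|\theta-\theta'|\}.$$
2. The map $S$ is Lipschitz.
3. Under the prior, $(\theta,X_0)=\Psi(\zeta)$, where $\Psi$ is Lipschitz and $\zeta$ is a standard Gaussian vector independent of $W$.

The third condition covers Gaussian priors and uniform priors on boxes. No ellipticity is required.

For $h\in\{1,\frac12,\frac14,\dots\}$, the Euler scheme is $X^h_0=X_0$ and

$$X^h_{(j+1)h}=X^h_{jh}+h\,a_\theta(X^h_{jh})+\sqrt h\,b_\theta(X^h_{jh})\,\xi_j,$$

where the $\xi_j$ are the normalized increments of $W$. The vector $\xi=(\zeta,\xi_0,\dots,\xi_{n/h-1})$ has the standard Gaussian law $\gamma$ on some $\mathbb R^D$, and $D\to\infty$ as $h\to0$. Set

$$\Phi_h(\xi)=(\theta,X^h_{0:n}),\qquad R_h(\xi)=\tau^{-1}\big(S(\theta,X^h_k)-y_k\big)_{k=1}^n.$$

For any vector-valued map $R$ on $\mathbb R^D$, write

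$$\mu_R(d\xi)=Z_R^{-1}e^{-|R(\xi)|^2/2}\gamma(d\xi),\qquad Z_R=\gamma(e^{-|R|^2/2}).$$

Then $\pi_h$ is the image $(\Phi_h)_\#\mu_{R_h}$. We also view $\Phi_{2h}$ and $R_{2h}$ as functions of the same $\xi$, through the coarse increments $(\xi_{2j}+\xi_{2j+1})/\sqrt2$. This coarsening is a linear map of norm one.

Markov's inequality shows that

$$\gamma(|R|)\le K\quad\Longrightarrow\quad \tfrac12e^{-2K^2}\le Z_R\le1\ \text{ and }\ \mu_R\le2e^{2K^2}\gamma.\tag{3}$$

By Lemma B.1, all moments of $\Phi_h$ and $R_h$ are bounded in $h$, so (3) applies uniformly in $h$.

Test functions $\varphi$ are bounded and Lipschitz. We write $\|\cdot\|_q$ for the $L^q$ norm under the prior. For a locally Lipschitz map $f$, $|\nabla f|(x)$ denotes the slope $\limsup_{z\to x}|f(z)-f(x)|/|z-x|$. The constants $C,c>0$ may depend on the model, $n$, the data, $\varphi$ and the exponents involved. They never depend on $h$ or on sample sizes.

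## 3 Method and Analysis

### 3.1 Method

Both methods estimate $E_h=\pi_h(\varphi)-\pi_{2h}(\varphi)$.

#### 3.1.1 Exact couplings

The ideal method averages $\varphi(U)-\varphi(U')$ over independent pairs with $U\sim\pi_h$ and $U'\sim\pi_{2h}$. Its best possible variance per draw is

$$V_h(\varphi)=\inf\operatorname{Var}[\varphi(U)-\varphi(U')].$$

The infimum is over all couplings, including those tailored to $\varphi$.

#### 3.1.2 The approximate coupling

Let $(U,U')=(\Phi_h(\xi),\Phi_{2h}(\xi))$. Put $g_k=\exp\{-|S(\theta,X_k^h)-y_k|^2/(2\tau^2)\}$, and define $g_k'$ in the same way from $X^{2h}_k$. Following [15], set

$$\check\mu(d\xi)\propto\prod_{k=1}^n\max\{g_k,g_k'\}\,\gamma(d\xi),\qquad H_1=\prod_{k=1}^n\frac{g_k}{\max\{g_k,g_k'\}},\qquad H_2=\prod_{k=1}^n\frac{g_k'}{\max\{g_k,g_k'\}}.$$

One runs a Markov chain, possibly on an extended space, whose invariant law has marginal $\check\mu$. From $N$ steps one computes

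$$E_h^N=\frac{\sum_{i=1}^N\varphi(U^i)H_1^i}{\sum_{i=1}^NH_1^i}-\frac{\sum_{i=1}^N\varphi(U'^i)H_2^i}{\sum_{i=1}^NH_2^i}.$$

### 3.2 Multilevel Considerations

The terms of (1) are estimated independently, with $N_l\ge1$ samples at level $l$. At level $0$ one uses a plain average, of independent draws for the ideal method and of a Markov chain for the other. Both methods are charged $\mathrm{COST}=\sum_{l=0}^LN_lh_l^{-1}$. For the ideal method, with any choice of couplings,

$$\mathrm{MSE}\ \ge\ |\pi_{h_L}(\varphi)-\pi(\varphi)|^2+\sum_{l=1}^L\frac{V_{h_l}(\varphi)}{N_l}.\tag{4}$$

We therefore have to compare $V_h(\varphi)$ with $N\,\mathbb E[(E_h^N-E_h)^2]$.

### 3.3 Analysis

**(A1)** There is $\beta>0$ such that $\|X^h_{0:n}-X_{0:n}\|_q\le C_qh^{\beta/2}$ for every $q<\infty$ and every $h$.

**(A2)** There are $\lambda\ge1$ and $K<\infty$ such that, for all $h,\xi,\xi'$,
$$|R_h(\xi)-R_h(\xi')|\le\lambda|\xi-\xi'|+K.$$

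**(A3)** The Markov chains are stationary and reversible. Their kernels satisfy $P_h(w,\cdot)\ge c\,\nu_h$ for all $w$, for some probability measures $\nu_h$.

Condition (A1) always holds with $\beta=1$, by Lemma B.1.

In a linear model, the smallest slope allowed in (A2) at a given level is the largest prior standard deviation of the noiseless observation vector, divided by $\tau$. This is why we call $\lambda$ a signal-to-noise ratio. Adding a bounded function to $S$ does not change $\lambda$. By Gronwall's lemma, some finite $\lambda$ works whenever $b$ is constant and $a$ is jointly Lipschitz in $(\theta,x)$. For multiplicative noise and unbounded $S$, (A2) is a real restriction.

Condition (A3) holds for particle marginal Metropolis–Hastings with a fixed number of particles and with $\theta$ proposed from the prior. This is an independence sampler whose importance ratio is at most $1/Z_{R_h}\le C$, which gives the minorization [20].

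**Theorem 3.1 (Exact couplings).**

*(i) Assume (A1–2). For every $p\in[1,p^*)$,*

$$W_p(\pi_h,\pi_{2h})\le Ch^{\beta/2}.\tag{5}$$

*Hence $V_h(\varphi)\le Ch^\beta$ if $\lambda<1+\sqrt2$. Otherwise $V_h(\varphi)\le Ch^{\beta p/2}$ for every $p<p^*$.*

*(ii) Let $\lambda>1$ and $\beta\in\{1,2\}$. There are a model satisfying (A1–2) and a bounded Lipschitz function $\varphi$ of $\theta$ with the following properties. For every $h$,*

$$ch^{\beta/2}\le|\pi_h(\varphi)-\pi(\varphi)|\le Ch^{\beta/2}.\tag{6}$$

*For every $p>p^*$ and $q\ge1$, there are infinitely many $h$ at which every coupling of $(\pi_h,\pi_{2h})$ satisfies*

$$\mathbb E|\varphi(U)-\varphi(U')|^q\ge h^{\beta p/2}.\tag{7}$$

*In particular, (5) fails for every $p>p^*$. If $\lambda>1+\sqrt2$, then for every $p>p^*$ we have $V_h(\varphi)\ge h^{\beta p/2}$ for infinitely many $h$.*

*Proof.* For (i) we may take $p>1$. The triangle inequality gives

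$$W_p(\pi_h,\pi_{2h})\le W_p\big((\Phi_h)_\#\mu_{R_h},(\Phi_h)_\#\mu_{R_{2h}}\big)+\mu_{R_{2h}}(|\Phi_h-\Phi_{2h}|^p)^{1/p}.$$

By Proposition A.1, the first term is at most $C\|\nabla\Phi_h\|_q\|R_h-R_{2h}\|_q$ for some $q<\infty$. This is $\mathcal O(h^{\beta/2})$ by Lemma B.1 and (A1). The second term is $\mathcal O(h^{\beta/2})$ by (3) and (A1). The bounds on $V_h$ follow, because $|\varphi(u)-\varphi(u')|^2\le C|u-u'|^p$ for $p\le2$.

Statements (6) and (7) are proved in Section 4. Applying (7) with $q=p$ and an exponent $p_1\in(p^*,p)$ in place of $p$ contradicts (5). If $p^*<2$, take $q=2$ and $p_1\in(p^*,\min\{p,2\})$. Then (6) and (7) give $V_h(\varphi)\ge h^{\beta p_1/2}-Ch^\beta$ infinitely often, and this exceeds $h^{\beta p/2}$ for small $h$. ∎

The next result extends [15, Theorem 3.1] to Gaussian noise. It does not use (A2).

**Theorem 3.2 (Approximate coupling).** *Assume (A1) and (A3). For all $h\le\frac12$ and $N\ge1$,*

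$$\mathbb E[(E_h^N-E_h)^2]\le\frac{Ch^\beta}N,\qquad|\mathbb E[E_h^N]-E_h|\le\frac{Ch^{\beta/2}}N.$$

*Proof.* We use two consequences of (A3). An average of $f$ over $N$ steps has variance at most $C\,\mathbb E[f^2]/N$; see [22] and the proof of [15, Proposition A.1]. If $0\le f\le1$, the average differs from its mean by more than a fixed amount with probability at most $Ce^{-cN}$ [12].

Since $\prod g_k\le\prod\max\{g_k,g_k'\}\le1$, (3) gives $\check\mu\le C\gamma$ and $\check\mu(H_1),\check\mu(H_2)\ge c_0>0$. Put

$$\Delta=|U-U'|+|\log(H_1/H_2)|.$$

We have $2|\log(H_1/H_2)|\le|R_h-R_{2h}|(|R_h|+|R_{2h}|)$, so (A1) gives $\check\mu(\Delta^4)\le Ch^{2\beta}$. As $H_1,H_2\le1$,

$$|H_1-H_2|+|\varphi(U)H_1-\varphi(U')H_2|\le C\Delta.$$

Let $\hat m_1$ and $\hat m_2$ be the sample averages of $(\varphi(U)H_1,H_1)$ and $(\varphi(U')H_2,H_2)$. Put $\hat m=(\hat m_1,\hat m_2)$ and $\hat\delta=\hat m_1-\hat m_2$, and let $m$ and $\delta$ be their means. Then

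$$|\delta|\le Ch^{\beta/2},\qquad\mathbb E|\hat\delta-\delta|^2\le Ch^\beta/N,\qquad\mathbb E|\hat m-m|^2\le C/N.\tag{8}$$

We first treat a version of the estimator with safe denominators. Choose a smooth function $\omega$ on $[0,1]$ with $\omega(B)=1/B$ for $B\ge c_0/2$. Let $\varrho(A,B)=A\omega(B)$ and $\tilde E=\varrho(\hat m_1)-\varrho(\hat m_2)$. With

$$J(m_1,m_2)=\int_0^1\nabla\varrho\big(m_2+t(m_1-m_2)\big)\,dt,$$

we have $\tilde E=J(\hat m)\cdot\hat\delta$ and $E_h=J(m)\cdot\delta$. Thus

$$\tilde E-E_h=J(\hat m)\cdot(\hat\delta-\delta)+\{J(\hat m)-J(m)\}\cdot\delta.$$

The function $J$ and its first two derivatives are bounded on the bounded convex set where $\hat m$ lies. So (8) gives the mean square bound for $\tilde E$. The mean of the first term equals $\mathbb E[\{J(\hat m)-J(m)\}\cdot(\hat\delta-\delta)]$, which is $\mathcal O(h^{\beta/2}/N)$. The mean of the second is of the same order, since $|\mathbb EJ(\hat m)-J(m)|\le C/N$ by Taylor's formula.

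Finally, $E_h^N=\tilde E$ outside an event of probability at most $Ce^{-cN}$. Let $\Delta_*=\max_{i\le N}\Delta^i$. The two vectors of normalized weights in $E_h^N$ have coordinatewise ratios in $[e^{-2\Delta_*},e^{2\Delta_*}]$, so their total variation distance is at most $2\Delta_*$. Hence $|E_h^N|+|\tilde E|\le C\Delta_*$. As $\mathbb E\Delta_*^4\le CNh^{2\beta}$, the Cauchy–Schwarz inequality gives

$$\mathbb E[(E_h^N-\tilde E)^2]\le C\sqrt N\,h^\beta e^{-cN/2}\le Ch^\beta/N^2.$$

Both bounds therefore pass to $E_h^N$. ∎

### 3.4 A Return to Multilevel Considerations

We now take $\beta=1$, the rate guaranteed by Assumption 2.1.

**Corollary 3.1 (Multilevel cost).** *Let $0<\epsilon<\frac12$.*

1. *Under (A3), the approximate coupling achieves $\mathrm{MSE}\le\epsilon^2$ at cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$.*
2. *Under (A2), suitable exact couplings achieve it at cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$ if $\lambda<1+\sqrt2$. Otherwise they achieve it at cost $\mathcal O(\epsilon^{-(4-p)})$ for every $p<p^*$.*
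3. *Let $\lambda>1+\sqrt2$ and $p>p^*$. In the model of Theorem 3.1(ii) there is a sequence $\epsilon\to0$ along which every choice of $L$, of $N_0,\dots,N_L$ and of exact couplings with $\mathrm{MSE}\le\epsilon^2$ has $\mathrm{COST}\ge c\,\epsilon^{-(4-p)}$.*

*Proof.* The likelihood and its product with $\varphi$ are bounded Lipschitz functions of $U$. So (A1) and (3) give $|\pi_h(\varphi)-\pi(\varphi)|\le Ch^{1/2}$. In the first two parts it suffices to reach $\mathrm{MSE}\le C\epsilon^2$, and we choose $h_L\asymp\epsilon^2$.

For part 1, take $N_l=\lceil\epsilon^{-2}(L+1)h_l\rceil$, which has the stated cost. By Theorem 3.2, the variances sum to $\mathcal O(\epsilon^2)$. The biases of the ratio estimators sum to at most $C\epsilon^2h_L^{-1/2}\le C\epsilon$.

For part 2, use optimal couplings for $W_p$ with $1\le p\le2$ and $p<p^*$. Their variances are $\mathcal O(h_l^{p/2})$. If $p=2$, keep the same $N_l$. If $p<2$, take $N_l=\lceil\epsilon^{-2}h_L^{(p-2)/4}h_l^{(p+2)/4}\rceil$, as in [11]. The total variance is then $\mathcal O(\epsilon^2)$, and the cost is $\mathcal O(\epsilon^{-2}h_L^{(p-2)/2})=\mathcal O(\epsilon^{p-4})$.

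For part 3, let $l$ be one of the infinitely many levels with $V_{h_l}(\varphi)\ge h_l^{p/2}$. Put $\epsilon=ch_l^{1/2}$, with $c$ from (6). Then (4) and (6) force $L\ge l$ and $N_l\ge\epsilon^{-2}h_l^{p/2}$. Level $l$ alone costs at least a constant times $\epsilon^{p-4}$. ∎

For instance, $\lambda=3$ gives a cost exponent of $39/16$ for exact couplings, and the exponent tends to $3$ as $\lambda\to\infty$.

These are worst-case statements for fixed $n$, and a particular model with large $\lambda$ may behave better. In the example below the weak and strong orders coincide. When $\beta=2$ the variance rates still separate, but both remain large enough for a cost of $\mathcal O(\epsilon^{-2})$. We do not decide whether (5) holds at $p=p^*$.

## 4 An Example

This section proves (6) and (7). The posterior will have wells far out in its tail, each behind a barrier. A change of level alters the mass of each well, and an exact coupling must carry the difference across the barrier.

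### 4.1 A diffusion on the circle

Let $d=2$ and $X_0=(1,0)$, and let $\mathsf J$ be the rotation by a right angle. With $W$ scalar, take

$$dX_t=-\tfrac12X_t\,dt+\mathsf JX_t\,dW_t\quad(\beta=1),\qquad\qquad dX_t=\mathsf JX_t\,dt\quad(\beta=2).$$

In both cases $|X_t|=1$, and (A1) holds with the stated $\beta$. Put $\chi(x)=\min\{1,\big||x|-1\big|\}$ and $\chi_h=\chi(X_1^h)$. We claim that

$$\mathbb E\chi_h>0,\qquad\mathbb E\chi_h^2\le Ch^\beta,\qquad\mathbb E\chi_h\sim c\,h^{\beta/2}\ \text{ as }h\to0.\tag{9}$$

For $\beta=2$ this follows from $|X_1^h|=(1+h^2)^{1/(2h)}$. For $\beta=1$,

$$\log|X_1^h|^2=\sum_{j<1/h}\log\big(1+h(\xi_j^2-1)+h^2/4\big)=h\sum_{j<1/h}(\xi_j^2-1)+\mathcal O_{\mathbb P}(h).$$

The left side is almost surely nonzero. By the central limit theorem, $h^{-1/2}\chi_h$ converges in law to the absolute value of an $\mathcal N(0,\frac12)$ variable. It is bounded in $L^2$ by (A1), so its mean converges too. This proves (9).

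### 4.2 Prior and observation

Let $\theta\sim\mathcal N(0,1)$, $n=1$, $\tau=1$ and $y_1=(0,1)$. With $t_j=j!$, define

$$\psi(\theta)=\operatorname{dist}\big(\theta,(-\infty,0]\cup\{2t_j:j\ge1\}\big),\qquad e(\theta)=\min\{1,\max\{-\theta,0\}\},$$

$$S(\theta,x)=\big(\lambda\psi(\theta),\,e(\theta)\chi(x)\big),\qquad\varphi(\theta)=\arctan(\max\{\theta,0\}).$$

The map $S$ is Lipschitz. Its first component is $\lambda$-Lipschitz in $\theta$ and its second lies in $[0,1]$, so (A2) holds with $K=1$.

In the rest of this section $\pi$ and $\pi_h$ denote the marginals of $\theta$. They are

$$\pi(d\theta)\propto e^{-\mathcal V(\theta)}d\theta,\qquad\mathcal V(\theta)=\tfrac12\{\theta^2+\lambda^2\psi(\theta)^2\},$$

$$\pi_h(d\theta)=z_h^{-1}\,\mathbb E\big[\exp\{e(\theta)\chi_h-\tfrac12e(\theta)^2\chi_h^2\}\big]\,\pi(d\theta).$$

By (9), $z_h>1$ for every $h$, and $z_h=1+\pi(e)\mathbb E\chi_h+\mathcal O(h^\beta)$. On $[0,\infty)$ we have $\pi_h=\pi/z_h$. This proves (6). It also shows that $z_h^{-1}-z_{2h}^{-1}\ge ch^{\beta/2}$ for small $h$.

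### 4.3 Results

On $[2t_{j-1},2t_j]$, the function $\psi$ peaks at $\theta_j=t_j+t_{j-1}$, with height $t_j-t_{j-1}$. On $[\theta_j,2t_j]$ we have $2\mathcal V(\theta)=\theta^2+\lambda^2(2t_j-\theta)^2$. This quadratic is minimized at $2\lambda^2t_j/(1+\lambda^2)$. Since $\lambda>1$, the minimizer lies in that interval, at distance more than $1$ from its ends, for large $j$. The value of $\mathcal V$ there is

$$w_j=\frac{2\lambda^2t_j^2}{1+\lambda^2}.$$

On $[\theta_j-1,\theta_j]$ we have $\mathcal V=\frac12(1+\lambda^2+o(1))t_j^2=(\kappa+o(1))w_j$. Therefore

$$\pi\big((\theta_j,\infty)\big)\ge c\exp\{-w_j\},\qquad\pi\big([\theta_j-1,\theta_j]\big)=\exp\{-(\kappa+o(1))w_j\}.\tag{10}$$

For small $h$, any coupling $(\theta,\theta')$ of $(\pi_h,\pi_{2h})$ thus satisfies

$$\begin{aligned}\mathbb P(\theta>\theta_j,\ \theta'<\theta_j-1)&\ge\pi_h\big((\theta_j,\infty)\big)-\pi_{2h}\big([\theta_j-1,\infty)\big)\\&\ge ch^{\beta/2}\exp\{-w_j\}-\exp\{-(\kappa+o(1))w_j\}.\end{aligned}\tag{11}$$

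Fix $p_1\in(p^*,p)$, so that $p_1/(p_1-1)<\kappa$. For each large $j$, choose a dyadic $h$ with $h^{\beta/2}\asymp\exp\{-w_j/(p_1-1)\}$. The first term in (11) is then of order $\exp\{-w_jp_1/(p_1-1)\}\asymp h^{\beta p_1/2}$, and the second is negligible beside it. On the event in (11),

$$\varphi(\theta)-\varphi(\theta')\ge(1+\theta_j^2)^{-1}\ge c/|\log h|.$$

Hence $\mathbb E|\varphi(\theta)-\varphi(\theta')|^q\ge ch^{\beta p_1/2}|\log h|^{-q}$. For large $j$ this exceeds $h^{\beta p/2}$, which proves (7). ∎

## Appendix A. Technical Results

Let $\gamma$ be the standard Gaussian law on $\mathbb R^D$. For $\lambda\ge1$, let $\mathcal C(\lambda,K)$ be the set of Borel maps $R:\mathbb R^D\to\mathbb R^{D'}$ such that

$$|R(x)-R(z)|\le\lambda|x-z|+K\ \text{ for all }x,z,\qquad\gamma(|R|)\le K.$$

This set is convex. In this appendix, constants depend only on $\lambda$, $K$ and the exponents involved, and not on any dimension. A prime on an exponent denotes its Hölder conjugate. We use three known facts.

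**(F1)** Talagrand's inequality [25] states that $W_2(\rho\gamma,\gamma)^2\le2\gamma(\rho\log\rho)$ for every probability density $\rho$.

**(F2)** Let $\rho_0\gamma$ and $\rho_1\gamma$ be probability measures with finite second moments, and let $T$ be the optimal map between them for $W_2$. Put $x_t=(1-t)x+tT(x)$. For each $t\in(0,1)$, the law of $x_t$ under $\rho_0\gamma$ has a density $\rho_t$ with respect to $\gamma$. For $\rho_0\gamma$-almost every $x$,

$$\log\rho_t(x_t)\le(1-t)\log\rho_0(x)+t\log\rho_1(T(x))-\tfrac12t(1-t)|T(x)-x|^2.$$

This combines McCann's Jacobian equation [19], the concavity of $\log\det$, and the identity $|x_t|^2=(1-t)|x|^2+t|T(x)|^2-t(1-t)|T(x)-x|^2$.

**(F3)** Let $p>1$. For a bounded Lipschitz function $\phi$ on a Euclidean space, put $\phi_0=\phi$ and

$$\phi_t(u)=\inf_z\Big\{\phi(z)+\frac{|u-z|^p}{pt^{p-1}}\Big\}.$$

Then $\phi_t(u)$ is bounded and Lipschitz in $(t,u)$. For every $u$, one has $\partial_t\phi_t(u)\le-|\nabla\phi_t|(u)^{p'}/p'$ for almost every $t$ [2, Section 3]. Kantorovich duality reads $W_p(\nu_0,\nu_1)^p/p=\sup_\phi\{\nu_1(\phi_1)-\nu_0(\phi)\}$.

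**Proposition A.1.** *Let $1<p<p^*$. There are $q<\infty$ and $C<\infty$ such that, for all $R_0,R_1\in\mathcal C(\lambda,K)$ and every locally Lipschitz map $\Phi$ from $\mathbb R^D$ to a Euclidean space,*

$$W_p(\Phi_\#\mu_{R_0},\Phi_\#\mu_{R_1})\le C\,\|\nabla\Phi\|_q\,\|R_1-R_0\|_q.$$

In particular, taking $\Phi$ to be the identity and $R_1-R_0$ constant shows that the posterior is locally Lipschitz in the data, in $W_p$, for all $p<p^*$.

*Proof.* The condition $p<p^*$ means that $p'>\kappa$. Choose $r>1$ and $s$ with $\kappa r<s<p'$, and let $q=\max\{r',(1/s-1/p')^{-1}\}$.

Put $R_t=(1-t)R_0+tR_1\in\mathcal C(\lambda,K)$ and $\mu_t=\mu_{R_t}$. The logarithmic derivative in $t$ of the density of $\mu_t$ is

$$\sigma_t=-R_t\cdot(R_1-R_0)+\mu_t\big(R_t\cdot(R_1-R_0)\big).$$

Since $x^{r'}e^{-x^2/2}$ is bounded on $[0,\infty)$, (3) gives $\|\sigma_t\|_{L^{r'}(\mu_t)}\le C\|R_1-R_0\|_q$.

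Take $\phi$ as in (F3), and let $n_t$ be the $L^{p'}(\mu_t)$ norm of $|\nabla\phi_t|\circ\Phi$. As $\mu_t(\sigma_t)=0$, we may subtract a median from $\phi_t\circ\Phi$ when integrating against $\sigma_t$. Hölder's inequality and Lemma A.1 give

$$\mu_t(\sigma_t\,\phi_t\circ\Phi)\le C\|R_1-R_0\|_q\,\|\nabla(\phi_t\circ\Phi)\|_{L^s(\mu_t)}\le\Lambda n_t,$$

where $\Lambda=C\|\nabla\Phi\|_q\|R_1-R_0\|_q$. The second step uses $|\nabla(\phi_t\circ\Phi)|\le(|\nabla\phi_t|\circ\Phi)|\nabla\Phi|$, Hölder's inequality and (3). By (F3), Fubini's theorem and Young's inequality,

$$\mu_1(\phi_1\circ\Phi)-\mu_0(\phi\circ\Phi)\le\int_0^1\Big(\Lambda n_t-\frac{n_t^{p'}}{p'}\Big)dt\le\frac{\Lambda^p}p.$$

Taking the supremum over $\phi$ completes the proof. ∎

**Lemma A.1.** *Let $r\ge1$ and $s>\kappa r$. Let $R\in\mathcal C(\lambda,K)$ and $\mu=\mu_R$. Every locally Lipschitz $f:\mathbb R^D\to\mathbb R$, with median $m_f$ under $\mu$, satisfies*

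$$\|f-m_f\|_{L^r(\mu)}\le C\|\nabla f\|_{L^s(\mu)}.$$

For $\lambda>1$ the factor $\kappa$ cannot be lowered. Take $R=\lambda\psi$, and let $f$ rise linearly from $0$ to $1$ on $[\theta_j-1,\theta_j]$. Then (10) contradicts the inequality whenever $s<\kappa r$.

*Proof.* Fix $\kappa<\kappa_1<\kappa_2<s/r$ and write $I=\mu(|\nabla f|^s)$. It suffices to prove the following claim: if $f\ge1$ on $A$, $f\le0$ on $B$ and $\mu(B)\ge\frac12$, then

$$\mu(A)\le CI^{1/\kappa_2}.\tag{12}$$

Indeed, applying (12) to $\pm(f-m_f)/u$ gives $\mu(|f-m_f|\ge u)\le C(I^{1/s}/u)^{s/\kappa_2}$. The lemma follows by integration, because $s/\kappa_2>r$.

*Step 1: localization.* By (3), there is a constant $K_1$ with $\mu(|R|>K_1)\le\frac14$. Then $B_0=B\cap\{|R|\le K_1\}$ has $\mu(B_0)\ge\frac14$, and hence $\gamma(B_0)\ge c$.

For an integer $k\ge0$, let $A_k=A\cap\{k\le|R|<k+1\}$. Fix $k$ with $\gamma(A_k)>0$, and define $v,E\ge0$ by

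$$\gamma(A_k)=e^{-v^2/2},\qquad E^2=v^2+k^2.$$

By (3), $\mu(A_k)\le Ce^{-E^2/2}$. We shall show that

$$e^{-\kappa_1E^2/2}\le CI.\tag{13}$$

Since $E\ge k$, this yields $\mu(A_k)\le CI^{1/\kappa_2}e^{-(1-\kappa_1/\kappa_2)k^2/2}$. Summing over $k$ then gives (12).

*Step 2: transport.* Apply (F2) to $\nu_0=\gamma(\cdot\,|A_k)$ and $\nu_1=\gamma(\cdot\,|B_0)$, and put $\ell=\ell(x)=|T(x)-x|$. By (F1) and the triangle inequality, $\nu_0(\ell^2)^{1/2}\le v+C_1$ for a constant $C_1>0$.

Choose $\eta>0$ with $\kappa(1+\eta)^2<\kappa_1$. We keep only the paths that start in

$$\Gamma=\{\ell\le(1+\eta)(v+C_1)\}.$$

Markov's inequality gives $\nu_0(\Gamma)\ge1-(1+\eta)^{-2}$.

For each $t\in(0,1)$ and $\nu_0$-almost every $x$, (F2) gives

$$2\log\rho_t(x_t)\le(1-t)v^2-t(1-t)\ell^2+C=(1-t)^2\ell^2+(1-t)(v^2-\ell^2)+C.\tag{14}$$

Comparing $x_t$ with the endpoints $x\in A_k$ and $T(x)\in B_0$, we also get

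$$|R(x_t)|\le w+C,\qquad w:=\min\{k+\lambda t\ell,\ \lambda(1-t)\ell\}.\tag{15}$$

*Step 3: the height of the barrier.* For all $k,\ell\ge0$ and $t\in[0,1]$,

$$(1-t)^2\ell^2+w^2\le\kappa(\ell^2+k^2).\tag{16}$$

If $k\ge\lambda\ell$, then $w\le k$, and (16) follows from $\kappa\ge1$. Otherwise the two terms defining $w$ agree at the point $t_*\in(0,\frac12]$ where $\lambda(1-t_*)\ell=(k+\lambda\ell)/2$. The left side of (16) is convex in $t$ on $[0,t_*]$ and decreasing on $[t_*,1]$. So it is largest at $0$ or at $t_*$. At $0$ it equals $\ell^2+k^2$. At $t_*$, by the Cauchy–Schwarz inequality, it equals

$$\tfrac14(1+\lambda^{-2})(k+\lambda\ell)^2\le\tfrac14(1+\lambda^{-2})(1+\lambda^2)(k^2+\ell^2)=\kappa(k^2+\ell^2).$$

This proves (16).

Combining (14)–(16), for $\nu_0$-almost every $x\in\Gamma$,

$$\begin{aligned}2\log\rho_t(x_t)+|R(x_t)|^2&\le\kappa(\ell^2+k^2)+(v^2-\ell^2)_++C(1+\ell)\\&\le\kappa(\max\{\ell,v\}^2+k^2)+C(1+\ell)\\&\le\kappa(1+\eta)^2E^2+C(1+E).\end{aligned}$$

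Denote the last expression by $2\log M$. Then $\rho_t(x_t)\le Me^{-|R(x_t)|^2/2}$ for these $x$.

*Step 4: integration along the paths.* For $\nu_0$-almost every $x$,

$$1\le f(x)-f(T(x))\le\ell\int_0^1|\nabla f|(x_t)\,dt.$$

Raise this to the power $s$, apply Jensen's inequality and integrate over $\Gamma$. This gives

$$\nu_0(\Gamma)\le C(1+E)^s\int_0^1\!\int_\Gamma|\nabla f|^s(x_t)\,\nu_0(dx)\,dt.$$

By Step 3, for each $t$ the inner integral is at most

$$\int\mathbf 1\{\rho_t\le Me^{-|R|^2/2}\}\,|\nabla f|^s\rho_t\,d\gamma\le MZ_RI\le MI.$$

Thus $c\le(1+E)^sMI$. Since $\kappa(1+\eta)^2<\kappa_1$, we have $(1+E)^sM\le Ce^{\kappa_1E^2/2}$, and (13) follows. ∎

## Appendix B. Euler Approximations

**Lemma B.1.** *Under Assumption 2.1, (A1) holds with $\beta=1$. Each $\Phi_h$ is locally Lipschitz, and for every $q<\infty$,*

$$\sup_h\big(\|\Phi_h\|_q+\|\nabla\Phi_h\|_q\big)<\infty.$$

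*Proof.* Take $q\ge2$. For Lipschitz coefficients, the Euler scheme started at $x$ has $L^q$ norm at most $C(1+|x|)$ and $L^q$ error at most $C(1+|x|)h^{1/2}$ on a bounded time interval [21, Chapter 7].

Here $|a_\theta(0)|+|b_\theta(0)|\le C(1+|\theta|)$. Dividing the state by $1+|\theta|$ gives an equation whose Lipschitz and growth constants do not depend on $\theta$. Given $(\theta,X_0)$, the two bounds therefore hold with the factor $C(1+|\theta|+|X_0|)$, which has all moments. This proves (A1) and the bound on $\|\Phi_h\|_q$. Local Lipschitz continuity follows from the recursion.

For the gradient, let $\xi^*$ be an independent copy of $\xi$ and let $0<\delta\le1$. Write $(\theta,x_j)$ and $(\tilde\theta,\tilde x_j)$ for the parameter and the Euler iterates driven by $\xi$ and by $\xi+\delta\xi^*$. Both sequences have moments bounded uniformly in $h$ and $\delta$, and

$$\|\tilde\theta-\theta\|_{2q}+\|\tilde x_0-x_0\|_{2q}\le C\delta.$$

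The difference $\tilde x_j-x_j$ has increments

$$h\{a_{\tilde\theta}(\tilde x_j)-a_\theta(x_j)\}+\sqrt h\{b_{\tilde\theta}(\tilde x_j)-b_\theta(x_j)\}\xi_j+\delta\sqrt h\,b_{\tilde\theta}(\tilde x_j)\xi_j^*.$$

Each expression in braces has $L^q$ norm at most $C(\|\tilde x_j-x_j\|_q+\delta)$. The last two terms are martingale differences. The inequalities of Burkholder and Minkowski give, for $j\le n/h$,

$$\|\tilde x_j-x_j\|_q^2\le C\delta^2+Ch\sum_{i<j}\|\tilde x_i-x_i\|_q^2.$$

By Gronwall's lemma, $\|\Phi_h(\xi+\delta\xi^*)-\Phi_h(\xi)\|_q\le C\delta$.

By Rademacher's theorem, $\Phi_h$ has a Jacobian $\mathrm D\Phi_h$ almost everywhere. Letting $\delta\to0$, Fatou's lemma gives $\|\mathrm D\Phi_h(\xi)\xi^*\|_q\le C$. Finally,

$$|\nabla\Phi_h|(\xi)^2\le\mathbb E\big[|\mathrm D\Phi_h(\xi)\xi^*|^2\,\big|\,\xi\big]$$

almost surely, and Jensen's inequality completes the proof. ∎
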